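# Breaking the Factor 2 for the Lower Bounded Correlation Clustering Problem on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the lower bounded correlation clustering problem consists of an unweighted complete graph, with each edge labelled $+$ or $-$, and an integer $L$. The task is to partition the vertices into clusters of size at least $L$ with as few disagreements as possible. Ji, Dong, Du and Xu obtained constant ratios on graphs dominated by positive edges, and asked whether a constant ratio is possible on all complete graphs. We show that a ratio below 2 is possible. For a small absolute constant $\delta>0$, we give a randomized polynomial time algorithm whose output always satisfies the lower bound and has expected cost at most $2-\delta$ times the optimum. The bound $L$ is part of the input. The main tool is a rounding step that exchanges clusters between two samples of a relaxation, so that the rounded clusters can be packed back into the original cluster sizes.

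**Keywords:** Lower bounded · Correlation clustering · Approximation algorithm · Sherali–Adams relaxation

## 1 Introduction

Correlation clustering groups objects using only pairwise judgements of similarity. In the model of Bansal et al. [4], every edge of a complete graph is positive or negative. A disagreement is a positive edge between clusters or a negative edge inside a cluster. We consider the version in which the number of disagreements is minimized.

Charikar et al. [8] gave a 4-approximation and showed that the natural linear program has integrality gap at least 2. Pivoting algorithms reduced the ratio to 2.5 [1] and then to 2.06 [9]. Cohen-Addad et al. [12] were the first to go below 2. Later ratios are $1.73+\varepsilon$ [11], $1.485+\varepsilon$ [7], $1.3865+\varepsilon$ [16], and most recently a constant slightly below $4/3$ [3].

Several variants restrict the clusters. With an upper bound on their size, Puleo and Milenkovic [19] obtained ratio 6, and Ma et al. [18] recently reached $1.7537+\varepsilon$. With an upper bound on their number, Derakhshan et al. [13] turn an unconstrained $\alpha$-approximation into a $(2\alpha+1+\varepsilon)$-approximation.

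Ji et al. [17] introduced the variant with a lower bound $L$ on the size. Their algorithms have ratio 20 when the positive degree of every vertex is at least 4 times, or at least $5|V|/L-1$ times, its negative degree. They left general complete graphs open, and we know of no published constant ratio for them.

The difficulty is that rounding algorithms shrink clusters. This respects an upper bound but violates a lower bound, and refilling a cluster can add a negative edge for every positive edge that was lost. Solving the unconstrained problem first and then moving to the nearest feasible partition gives, by the triangle inequality, only the bound $2\alpha+1\ge3$.

This paper makes three contributions. Below, $D_0$ is the larger of $L$ and the $L$-th smallest size of a closed positive neighbourhood.

1. We give an approximation scheme for instances whose optimum is $O(LD_0)$ (Theorem 1).
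2. We give a rounding method, for systems with bounded neighbourhoods, that approximately preserves cluster sizes up to refinement. Apart from a small additive error, the expected number of positive edges it loses is less than half the cost of the solution being rounded (Theorem 2).
3. We obtain a randomized $(2-\delta)$-approximation, in expectation, for every labelled complete graph and every $L$, without violating the lower bound (Theorem 3). The constant $\delta$ is very small and the degree of the running time is very large. We optimize neither.

Several ingredients come from earlier work:

- pivoting with edge budgets [1,7,9], and charging triangles against a variance [7,16];
- atoms and admissible pairs [11];
- rounding by conditioning [5,20];
- superadditive dual functions for bin packing [14].

Swapping two independent samples on a symmetric region is a classical device in probability [6]. Its use as a size-preserving rounding step, and the analysis of that step, appear to be new.

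Section 2 contains the definitions and tools. Section 3 treats instances with a small optimum. Sections 4 and 5 develop the rounding, and Sect. 6 gives the complete algorithm. Section 7 lists open questions.

## 2 Lower Bounded Correlation Clustering Problem

Let $G=(V,E^+\cup E^-)$ be a labelled complete graph. Let $N_v$ consist of $v$ and its positive neighbours, and put $d(v)=|N_v|$ and $\ell(v)=\max\{L,d(v)\}$. Thus $D_0$ is the $L$-th smallest value of $\ell$. We write $t_+=\max\{t,0\}$.

For a partition $\mathcal C$, let $\mathcal C(v)$ be the cluster of $v$, let $c_{\mathcal C}(v)=|N_v\triangle\mathcal C(v)|$, and let $I(\mathcal C)$ count the positive edges inside clusters. The number of disagreements is

$$\operatorname{cost}(\mathcal C)=\frac12\sum_v c_{\mathcal C}(v)=|E^+|-2I(\mathcal C)+\sum_{C\in\mathcal C}\binom{|C|}{2}.\tag{1}$$

**Definition 1 (Lower bounded correlation clustering problem).** *Given $G$ and an integer $1\le L\le|V|$, find a partition of minimum cost among those whose clusters all have size at least $L$. The minimum is denoted by* OPT.

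By (1), once the cluster sizes are fixed, each lost positive edge costs 2.

**Definition 2 (Local distribution).** *A local distribution of level $k$ assigns to every set $X$ of at most $k$ elements a distribution $\mu_X$ on the partitions of $X$, such that*

$$\mu_X(P)=\sum_{P':\,P'|_X=P}\mu_{X'}(P')\qquad\text{for }X\subseteq X',\ |X'|\le k.\tag{2}$$

For fixed $k$, this is a linear program of polynomial size, a form of the Sherali–Adams relaxation. Expectations extend linearly to sums of functions that each involve at most $k$ elements. We use the same notion for partitions with marked elements and for pairs of partitions.

We shall use the following *sampling principle*. Suppose an expression is the average, over a bounded number of independent elements from a fixed distribution, of a bounded function of the outcome on these elements and on one fixed element. Draw $k-1$ elements, sample an actual outcome on them and the fixed element, and replace the distribution by the empirical one. Only tuples with a repeated index are affected, so the expectation changes by $O(1/k)$. Hence an inequality for such an expression that holds for all actual outcomes and distributions also holds for local distributions, up to $O(1/k)$.

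The next lemma is a form of the correlation rounding of [5,20].

**Lemma 1.** *For fixed $b,j,\xi$ there is a level $k$ with the following property. Given a local distribution on $X_0\cup X$ with $|X_0|\le b+1$, one can sample in polynomial time a partition whose law on $X_0$ is exact, and whose law on $X_0\cup\{v_1,\dots,v_j\}$ has total variation error at most $\xi$ on average over $(v_1,\dots,v_j)\in X^j$. An element is placed with a member of $X_0$ only if this has positive probability in the local distribution.*

*Proof.* Form a reference list consisting of $X_0$ followed by $r$ random elements of $X$. Label each element by the first reference in its part, or by $\bot$ if there is none. By exchangeability, two random elements of $X$ share a part with label $\bot$ with probability at most $1/(r+1)$. So the labels determine the partition in question, except with probability $j^2/(r+1)$.

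Sample the partition of the references and then the labels of $i$ further random elements, where $i$ is uniform in $\{0,\dots,k'-1\}$. Let $h_i$ be the average conditional entropy of one more label. This sequence is nonincreasing and lies in $[0,\log(r+b+2)]$. The average relative entropy of $j$ random labels from the product of their conditional marginals is at most $j(h_i-h_{i+j})$. Its mean over $i$ is at most $j^2\log(r+b+2)/k'$.

Sample all other labels independently from their conditional marginals, and make the elements labelled $\bot$ singletons. Pinsker's inequality gives the claim when $r$, and then $k'$, are large enough. □

We also use three known polynomial time algorithms.

- Unconstrained correlation clustering has a deterministic 4-approximation [8] and a randomized $7/4$-approximation in expectation [11].
- For fixed $\gamma>0$ and an $h\times h$ matrix with entries in $[-2,2]$, one can partition the indices into $O_\gamma(1)$ classes and find a matrix, constant on products of classes, that approximates every rectangle sum within $\gamma h^2$. This can be done deterministically [2,15].
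- The multiple knapsack problem, with arbitrary capacities, has an approximation scheme [10].

To *guess* an object means to try polynomially many possibilities and keep the best final result.

## 3 An Approximation Scheme for Small Optima

Fix $\Lambda$ and suppose that $\mathrm{OPT}\le\Lambda LD_0$. Let $\mathcal O$ be an optimal solution and $\mathcal B$ an unconstrained 4-approximation. Put

$$W=\{v:c_{\mathcal B}(v)+c_{\mathcal O}(v)>\ell(v)/10\},\qquad m=|W|.$$

We have $\sum_v(c_{\mathcal B}(v)+c_{\mathcal O}(v))\le10\,\mathrm{OPT}$, and fewer than $L$ vertices satisfy $\ell(v)<D_0$. Therefore

$$m\le100\,\mathrm{OPT}/L,\qquad m\le(1+100\Lambda)L,\qquad m^2=O_\Lambda(\mathrm{OPT}).\tag{3}$$

Match a cluster of $\mathcal B$ with a cluster of $\mathcal O$ if they share more than half of each. For $v\notin W$ we have $|\mathcal O(v)|\ge0.9\ell(v)$ and $|\mathcal B(v)\triangle\mathcal O(v)|\le0.1\ell(v)$, so these two clusters are matched.

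Regard the clusters $B_j$ of $\mathcal B$ as *slots*, and add an empty slot for each unmatched cluster of $\mathcal O$. Then $\mathcal O$ arises from $\mathcal B$ by moving at most $m$ vertices. We may assume $m>0$.

All unmatched clusters lie in $W$, and a cluster of $\mathcal B$ of size at most $L/2$ is never matched. By (3), only $O_\Lambda(1)$ other clusters are unmatched. We can therefore guess the *open* slots, those used by $\mathcal O$.

Let $S_{uv}=-1$ if $u\in N_v$, and $S_{uv}=1$ otherwise. For an assignment with clusters $C_j$, put $\chi_j=\mathbf 1_{C_j}-\mathbf 1_{B_j}$. Its cost is a constant plus $\frac12\sum_j\mathbf 1_{C_j}^TS\mathbf 1_{C_j}$. It can thus be written as

$$\sum_v a(v,\text{slot of }v)+\frac12\sum_j\chi_j^TS\chi_j\tag{4}$$

with known coefficients $a$.

Define $S^{\mathcal B}$ like $S$, with $\mathcal B(v)$ in place of $N_v$. For a small constant $\gamma$, let $H=\{v:c_{\mathcal B}(v)>\gamma\,\mathrm{OPT}/m\}$. Then $|H|\le8m/\gamma$. Approximate $S-S^{\mathcal B}$ on $H\times H$ by a matrix $Z$ with $O_\gamma(1)$ classes and rectangle error $\gamma^2m^2$. Extend $Z$ by zeros, with $V\setminus H$ as one more class.

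A slot is *busy* if $\|\chi_j\|_1>\gamma m$ for the assignment $\mathcal O$. There are at most $2/\gamma$ busy slots. The *type* of a vertex records its class and, if its original slot is busy, that slot.

**Algorithm 1**

*Input:* $G$ and $L$. *Output:* A feasible partition.

1. Compute $\mathcal B$. Guess OPT, $m$, the open slots, the busy slots, and the number of vertices of each type that $\mathcal O$ places in each busy slot.
2. Call an assignment *conforming* if open slots receive at least $L$ vertices, other slots are empty, the guessed numbers are met, and at most $\gamma m$ vertices enter and at most $\gamma m$ leave each non-busy slot.
3. By minimum cost flow, find a conforming assignment minimizing the first sum in (4) plus $\lambda$ per moved vertex, with $\lambda$ as in Lemma 2.
4. Return the best feasible partition among these assignments, $\mathcal B$ and $\{V\}$.

In the flow, a busy slot has one incoming node per type. Every other slot has one node for its original vertices and one for newcomers. All conditions in Step 2 are then bounds on arcs.

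**Lemma 2.** *There are a number $q$ and an explicit $\lambda=O(\gamma m+\gamma\,\mathrm{OPT}/m)$ such that, for every conforming assignment that moves $m'$ vertices, the quadratic part of (4) is within $\lambda(m+m')$ of $q$.*

*Proof.* We have $\sum_j\|\chi_j\|_1=2m'$, so the non-busy slots contribute $O(\gamma mm')$.

In the busy slots, replace $S$ by $S^{\mathcal B}+Z$. Rows and columns outside $H$ cause an error of $O(\gamma m'\,\mathrm{OPT}/m)$. The rectangle errors total $O(\gamma m^2)$. Next,

$$\chi_j^TS^{\mathcal B}\chi_j=\Big(\sum_v\chi_j(v)\Big)^2-2\sum_i\Big(\sum_{v\in B_i}\chi_j(v)\Big)^2.$$

The non-busy indices $i$ contribute $O(\gamma m\|\chi_j\|_1)$. What remains, including $\chi_j^TZ\chi_j$, depends only on the guessed numbers. □

The assignment $\mathcal O$ is conforming, so the output costs at most $\mathrm{OPT}+4\lambda m$. By (3), this is $(1+O_\Lambda(\gamma))\mathrm{OPT}$, which proves Theorem 1.

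**Theorem 1.** *For fixed $\Lambda$ and $\varepsilon>0$, Algorithm 1 is a deterministic polynomial time $(1+\varepsilon)$-approximation on instances with $\mathrm{OPT}\le\Lambda LD_0$.*

## 4 An Exchange Step

We now partition *units*, which are disjoint vertex sets that are never split. A unit $u$ has $n_u$ vertices. For a pair $e=uv$ of distinct units, let $n_e=n_un_v$, and let $\omega_e$ be the fraction of positive edges between them.

A *state* consists of some *frozen* parts and a distribution $\mu$ on partitions of the remaining *live* units. In each outcome, some singleton parts may be *marked*. Let $y_e$ be the probability that the units of $e$ are together, and put $x_e=1-y_e$. Let $\sigma_u$ be the probability that $u$ is marked, and put $\sigma_{uv}=\sigma_u+\sigma_v$. Summing over all pairs, live or not, define

$$I(\mu)=\sum_en_e\omega_ey_e,\qquad\operatorname{cost}(\mu)=\sum_en_e\big(\omega_ex_e+(1-\omega_e)y_e\big).$$

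A pair of live units has budget $U_e=\omega_e\min\{x_e,3y_e\}+(1-\omega_e)y_e$. Other pairs have $U_e=0$. Our potential is

$$\Gamma=\sum_en_eU_e(1-\kappa\sigma_e)-2(1+\theta)I(\mu).\tag{5}$$

Its first sum lies between 0 and $\operatorname{cost}(\mu)$. Absolute constants are chosen in the following order: a large $M$, a small $\kappa$, a small $\rho$, and $\theta=\rho^{3/2}$.

**Algorithm 2**

*Input:* A state and a live pivot $w$. *Output:* A new state.

1. Choose the *restricted* mode with probability $1/11$, the *marking* mode with probability $\rho$, and the *plain* mode otherwise.
2. In the restricted mode, let $J$ contain $w$ and, independently with probability $\omega_{wu}$, each live $u$ with $y_{wu}\ge1/4$. In the other modes, let $J$ contain all live units.
3. Draw $P\sim\mu$ and freeze $S=P(w)\cap J$.
4. Return the law of the following partition, with $P$ and $J$ held fixed. Draw $Q\sim\mu$ and put $Y=(P(w)\cup Q(w))\cap J$. Outside $Y$, use $Q$ with its marks. On $Y\setminus S$, use marked singletons in the marking mode, and use $P$ without marks in the other modes.

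The region $Y$ is symmetric in $P$ and $Q$, and this is what will preserve sizes. The marks are needed only to pass from 2 to $2-\delta$.

Let $\Delta(w,e)$ be the expected change in the contribution of $e$ to $\Gamma$, divided by $n_e$. It involves at most three units, so the calculations below also apply to local distributions.

For the analysis, give each pair an independent sign, positive with probability $\omega_e$. Call $e$ *heavy* if it is positive and $y_e\ge1/4$, and *light* otherwise. Set

$$g_e=(1,2x_e)\ \text{ if $e$ is heavy},\qquad g_e=(5/6,0)\ \text{ if $e$ is light}.$$

Let $\bar g_e$ be the mean of $g_e$, and put $\lambda_e=1+M\kappa\sigma_e$. Define

$$\operatorname{Var}_w=\sum_{u,v\ne w}n_un_v\lambda_{wu}\lambda_{wv}\langle\bar g_{wu},\bar g_{wv}\rangle\big((1-\sigma_w)y_{wuv}-y_{wu}y_{wv}\big).$$

Here $u=v$ is allowed, and $y_{wuv}$ is the probability that $w,u,v$ are together. We shall prove that

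$$\sum_{w,e}n_wn_e\Delta(w,e)+\frac{1-\theta}{2}\sum_wn_w\operatorname{Var}_w\le0,\tag{6}$$

where all sums range over live units.

Consider three distinct units $w_1,w_2,w_3$, and let $e_i$ be the pair opposite $w_i$. Their contribution to (6) is the average of the contributions obtained by fixing the three signs. Indeed, the membership of the ends of $e_i$ in $J$ is governed by the other two pairs. We may therefore fix the signs. In the restricted mode, $J$ then consists of the pivot and its heavy neighbours.

Let $p$ be the probability that all three units are together, $p_i$ the probability that only $e_i$ is together, and $q$ the probability that all are apart. Index other quantities of $e_i$ by $i$, so that $y_i=p+p_i$. For $\{i,j,l\}=\{1,2,3\}$, write

$$s=p_1+p_2+p_3,\quad m_i=s-p_i,\quad r_i=p_i+q,\quad\Pi=p_1p_2+p_1p_3+p_2p_3,$$

$$C_i=p-y_jy_l=pr_i-p_jp_l,\qquad k_i=\langle g_j,g_l\rangle\in[2/3,4].$$

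With pivot $w_i$, the pair $e_i$ behaves as follows.

- **Both ends lie in $J$.** With probability $p$ they are frozen together, and with probability $m_i$ they are separated. With probability $q$ the new value of $y_i$ is $p_i$. With probability $p_i$ it remains $y_i$, except that in the marking mode it becomes $p_i$.
- **One end lies in $J$**, joined to the pivot by $e_j$. The new value is $p_i$ with probability $x_j$, and 0 otherwise.
- **Neither end lies in $J$.** Nothing changes.

Put $z_i=(1-4p_i)_+$, so that $\min\{1-p_i,3p_i\}=1-p_i-z_i$. Outside the marking mode, the expected change in $U_i-2\omega_iy_i$ is as follows.

| | both ends in $J$ | one end in $J$ |
|---|---|---|
| heavy | $(3p_i-1)m_i-qz_i$ | $3p+(3p_i-1)y_j-x_jz_i$ |
| light | at most $-p-p_im_i$ | at most $-p-p_iy_j$ |

Let $\alpha_i$ and $\alpha_i'$ denote this change in the plain and restricted modes. The main term of the triple is

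$$T=\sum_i\Big(\frac{10}{11}\alpha_i+\frac1{11}\alpha_i'+k_iC_i\Big).$$

Since $x_jx_l=r_i-C_i$, expanding $(r_i-2C_i-t)^2\ge0$ gives, for every real $t$,

$$4x_jx_lC_i\le(r_i-t)^2+4tC_i.\tag{7}$$

### 4.1 Triples with at Most One Heavy Pair

**Lemma 3.** *If at most one pair is heavy, then $T\le-(p+\Pi)/66$.*

*Proof.* With no heavy pair, $T\le-\frac{10}{11}(3p+2\Pi)+\frac{25}{36}(3p-\Pi)$, which suffices.

Suppose only $e_3$ is heavy, and put $m=m_3$. Then $\alpha_3\le2p_3m$ and $\alpha_3'=0$. For $i=1,2$, both $\alpha_i$ and $\alpha_i'$ are at most $-p-p_ip_3$. Also $C_1+C_2=p(m+2q)-p_3m$, where $m+2q\le2x_3\le3/2$. Hence

$$\begin{aligned}T&\le\tfrac{20}{11}p_3m-2p-p_3m+\tfrac{25}{36}(p-p_1p_2)+\tfrac56\big(\tfrac32p-p_3m\big)\\&=-\tfrac1{18}p-\tfrac1{66}p_3m-\tfrac{25}{36}p_1p_2.\qquad\square\end{aligned}$$

### 4.2 Triples with Two Heavy Pairs

**Lemma 4.** *If $e_1,e_2$ are heavy and $e_3$ is light, then*

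$$T\le-\tfrac1{33}(p+p_3)-\tfrac12(r_3-p)^2-\tfrac34(p_1-p_2)^2.$$

*Proof.* Put $m=m_3$, $r=r_3$ and $z=(2-4m)_+\le z_1+z_2$. Note that $p+r+m=1$. We first bound $T_0=\sum_i(\alpha_i+C_i)+4x_1x_2C_3$. The table and (7) with $t=m/2$ give

$$T_0\le(5-2m)p_1p_2+p_3m-m-2p_3-qz+p(2q-p)+(r-m/2)^2+2mpr.$$

Substitute $4p_1p_2=m^2-(p_1-p_2)^2$ and $q=r-p_3$. Using $p+r+m=1$, the right side becomes

$$-\frac p2-\frac{1+m}{2}(r-p)^2-\frac{5-2m}{4}(p_1-p_2)^2+r\Big(\frac32-3m-z\Big)+p_3(m-2+z-2p).$$

The coefficient of $r$ is nonpositive. The coefficient of $p_3$ is at most $-1$ if $m\ge1/2$. Otherwise it equals $-3m-2p\le-(y_1+y_2)\le-1/2$. Thus

$$T_0\le-\tfrac12(p+p_3)-\tfrac12(r-p)^2-\tfrac34(p_1-p_2)^2.$$

We have $\alpha_3'=\alpha_3$, and the table gives $\alpha_i'-\alpha_i\le p(2+3p_i)+p_3$ for $i=1,2$. Moreover $k_1=k_2=5/6$ and $C_1+C_2\ge pm-p_3$. Consequently

$$T-T_0\le\frac{p(4+3m)+2p_3}{11}-\frac{pm-p_3}{6}\le\frac{31}{66}(p+p_3).\qquad\square$$

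### 4.3 Triples with Three Heavy Pairs

**Lemma 5.** *If all three pairs are heavy, then $T\le-\frac23s^2-s(p-q-s/3)^2$.*

*Proof.* We have

$$\sum_i\alpha_i\le6\Pi-2s-q(3-4s),\qquad\sum_iC_i=p(s+3q)-\Pi,$$

$$\sum_i(r_i-s/3)^2=3q^2+\tfrac23s^2-2\Pi.$$

Apply (7) with $t=s/3$ and use $p+q+s=1$. This yields

$$T\le(3-4s/3)\Pi+s\big(-1-s/3+4p(q+s/3)\big).$$

Now substitute $\Pi\le s^2/3$ and $4p(q+s/3)=(1-2s/3)^2-(p-q-s/3)^2$. □

### 4.4 The Gain from Marking

**Lemma 6.** *For suitable absolute constants $M,\kappa,\rho$, inequality (6) holds.*

*Proof.* After division by $n_{w_1}n_{w_2}n_{w_3}$, a triple contributes

$$T^*=\sum_i\Delta(w_i,e_i)+(1-\theta)\sum_i\lambda_j\lambda_lk_i(C_i-\sigma_{w_i}p).$$

Use primes for values after the step. Then $\Delta(w_i,e_i)$ is the expectation of

$$\big[U_i'-U_i+2\omega_i(y_i-y_i')\big]+2\theta\omega_i(y_i-y_i')-\kappa\sigma_{e_i}(U_i'-U_i)-\kappa U_i'(\sigma_{e_i}'-\sigma_{e_i}).$$

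We bound the four expectations using the list of outcomes above.

1. The first is $\frac{10}{11}\alpha_i+\frac1{11}\alpha_i'+O(\rho pp_i)$. Indeed, marking differs from the plain mode only by lowering $y_i'$ by $p$ on an event of probability $p_i$.
2. The second is $O(\theta)(p+p_im_i)$. If all pairs are heavy, it is $O(\theta)(\rho pp_i+p_im_i)$.
3. The third is at most $c_1\kappa\sigma_{e_i}(p+p_im_i)$ for an absolute constant $c_1$, because the budget is 3-Lipschitz in $y_i$ and vanishes at 0.
4. The fourth is nonpositive. For a surviving unit $u$, the value $\sigma_u$ increases by $y_{w_iu}$ in the marking mode and is unchanged otherwise. For a heavy pair, the event of probability $p_i$ therefore gives the bound $-\kappa\rho\,p_im_i\min\{1-p_i,3p_i\}$.

For the variance terms, note that $C_i\le p-p_jp_l$ and, for small $\kappa$,

$$M\kappa(\sigma_{e_j}+\sigma_{e_l})\le\lambda_j\lambda_l-1\le2M\kappa(\sigma_{e_j}+\sigma_{e_l}).$$

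Their sum is therefore at most

$$\sum_ik_iC_i-2\theta pq+4\theta\Pi+\Big(32M\kappa-\frac12\Big)p\sum_i\sigma_{w_i}-\frac{M\kappa}{2}\sum_i\sigma_{e_i}p_im_i.$$

Take $M=2c_1$ and $(32M+2c_1)\kappa\le1/2$. The last two terms then absorb item 3. We obtain, for an absolute constant $c$,

$$T^*\le T+c\rho ps+c\theta\big(\Pi+p\,\mathbf 1_{\text{some pair is light}}\big)-2\theta pq-\kappa\rho\sum_{e_i\text{ heavy}}p_im_i\min\{1-p_i,3p_i\}.$$

We check that this is nonpositive for small $\rho$. Recall that $\rho^2\ll\theta\ll\kappa\rho$.

*At most one heavy pair.* Lemma 3 absorbs all positive terms.

*Two heavy pairs.* Half of the bound in Lemma 4 absorbs everything except $c\theta p_1p_2$. If $p_1,p_2\in[0.4,0.6]$, the last sum absorbs this term. Otherwise one of $p$, $|r_3-p|$ and $|p_1-p_2|$ exceeds $0.01$, and the other half of the bound suffices.

*Three heavy pairs.* We have $c\theta\Pi\le s^2/3$. If $q\ge1/4$, then

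$$c\rho ps\le s^2/3+c^2\rho^2p\le s^2/3+2\theta pq,$$

and Lemma 5 applies. If $q<1/4$, then $s\ge1/4$ or $p-q-s/3\ge1/6$. In either case, the remaining slack in Lemma 5 is at least $s/36\ge c\rho ps$.

It remains to treat the terms of (6) with only two distinct units. For $e=uw$, combine $\Delta(w,e)$ with the diagonal term of $w$ in $\operatorname{Var}_u$. Both have weight $n_w^2n_u$.

The pivot is frozen, so the budget of $e$ disappears. Positive edges are lost in expectation only when $u\notin J$, and $2\omega_e\mathbb E(y_e-y_e')\le\frac2{11}U_e$. Also $\|\bar g_e\|^2x_ey_e\le U_e$, by convexity and the inequality $(1+4x^2)(1-x)\le1$. The two terms total at most

$$U_e\Big(-1+2\kappa+\frac{2(1+\theta)}{11}+\frac{\lambda_e^2}{2}\Big)\le0.\qquad\square$$

## 5 A Rounding Algorithm That Preserves Sizes

**Definition 3 (Bounded system).** *A $(D,b)$-bounded system has two kinds of units: single vertices, which form the* active *set $A$, and* cores. *It has a symmetric and reflexive* admissibility *relation under which no two distinct cores are admissible. For each unit $w$, the set $\mathcal N(w)$ of units admissible with $w$ contains at most $D$ vertices in total and at most $b$ cores.*

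Let $\mathcal P^*$ be an unknown partition whose parts consist of pairwise admissible units. For a core $K$, let $z_K(\mathcal P)$ count the active vertices in its part, and put $a_K=|\mathcal N(K)\cap A|$. Then $\sum_Ka_K\le b|A|$, and the admissible pairs have total weight at most $|A|D$.

We are also given three families $(f_K)_K$ of efficiently computable, nondecreasing, 1-Lipschitz functions on $[0,D]$ with $f_K(0)=0$.

Given an accuracy $\zeta$, we choose constants in the order $\tau,\eta,\nu,\xi,k$. Here $\nu$ and $k$ are large, the others are small, and $\tau^{-3/2}$ is an integer.

Write $[X]$ for the indicator that $X$ lies in one part, and put $s_v=\frac1D\sum_{u\in A}[u,v]$. We track two kinds of *statistics*. The first are the moments $\sum_{v\in A}s_v^j$ for $j\le\nu$. The second, one for each family, is

$$\sum_K\ \operatorname*{avg}_{v_1,\dots,v_\nu\in\mathcal N(K)\cap A}f_K\Big(\frac{a_K}{\nu}\sum_i[K,v_i]\Big).\tag{8}$$

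Cores with $a_K=0$ are omitted. If each core shares its part only with admissible units, then (8) is within $b|A|/\sqrt\nu$ of $\sum_Kf_K(z_K)$.

**Algorithm 3**

*Input:* A bounded system and the families $(f_K)$. *Output:* A partition $\mathcal P$ of the units.

1. Guess $I(\mathcal P^*)$, $\operatorname{cost}(\mathcal P^*)$ and the integer parts of its statistics.
2. Find a local distribution of level $2^{\tau^{-3/2}}k$ with these values of $I$ and cost, with statistics within 1 of the guesses, and with $y_e=0$ for all inadmissible pairs. Initially nothing is marked or frozen.
3. Choose $t$ uniformly from $\{0,\dots,\tau^{-3/2}-1\}$ and perform $t$ rounds of the following kind.
   - Make each live unit $w$ a pivot independently with probability $\tau n_w/D$. A live unit is *crowded* if it lies in $\mathcal N(w)$ for two pivots $w$.
   - For each pivot, independently choose a mode and a set $J_w$ as in Algorithm 2. Keep only the uncrowded units of $\mathcal N(w)$ in $J_w$.
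   - For each pivot, independently sample a partition $P_w$ of the live units of $\mathcal N(w)$ by Lemma 1. Take $j=\nu+1$, let $X$ consist of the active units, and let $X_0$ consist of the cores and $w$.
   - Freeze the crowded units as singletons. Carry out all exchanges simultaneously, with one common $Q$ from the old state.
4. Freeze the remaining units as singletons and return the frozen parts.

The regions $Y_w$ of a round are disjoint. The new outcome on a set $X$ is determined by $Q$ on $X$ and at most $|X|$ pivots. Hence a round at most halves the level, and the algorithm runs in polynomial time.

Live units that are together in the new outcome were together in $Q$, so inadmissible live pairs stay apart. Every frozen part has at most $D$ vertices. By Lemma 1, a core is frozen only with units admissible to it.

### 5.1 Lost Positive Edges

**Lemma 7.** $2\big(I(\mathcal P^*)-\mathbb EI(\mathcal P)\big)\le\operatorname{cost}(\mathcal P^*)/(1+\theta)+\zeta|A|D$.

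*Proof.* Let $Z=\sum_{u\ne w}n_u\lambda_{wu}\bar g_{wu}[w,u]$. It vanishes when $w$ is marked. Thus $\operatorname{Var}_w=0$ if $\sigma_w=1$, and otherwise

$$\operatorname{Var}_w=(1-\sigma_w)\,\mathbb E\Big[\mathbf 1_{w\text{ unmarked}}\Big\|Z-\frac{\mathbb EZ}{1-\sigma_w}\Big\|^2\Big].$$

Since $y_{wu}\le1-\sigma_w$, the sampling principle gives

$$\operatorname{Var}_w\ge-O(1/k)\Big(\sum_{u\in\mathcal N(w)\setminus\{w\}}n_u\Big)^2.$$

By Lemma 6, $\sum_{w,e}n_wn_e\Delta(w,e)\le O(|A|D^2/k)$.

In a round, an admissible pair $uv$ is affected only by pivots in $\mathcal N(u)\cup\mathcal N(v)$. There are two or more of these with probability $O(\tau^2)$. If $w$ is the only one, the pair behaves as in Algorithm 2, apart from the error in $P_w$.

By Lemma 1, these errors total $O(\xi D)|\mathcal N(w)\cap A|$ for pivot $w$. Moreover,

$$\sum_wn_w|\mathcal N(w)\cap A|\le|A|D.$$

Inadmissible pairs can only decrease $\Gamma$. So a round increases $\mathbb E\Gamma$ by at most $O(\tau^2+\xi+1/k)|A|D$. For suitable $\xi$ and $k$, all rounds together increase it by $O(\sqrt\tau)|A|D$. By (5), this proves the required bound before Step 4.

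Let $L_i=\sum_{e\text{ live}}n_ey_e$ after $i$ rounds. Outside the restricted mode, an active vertex $v$ is frozen whenever $w$ is its only admissible pivot and $v\in P_w(w)$. Thus the next round freezes at least $\tau L_i/(2D)-\tau\xi|A|$ active vertices in expectation.

At most $|A|$ active vertices are ever frozen. Averaging over $t$ gives $\mathbb EL_t\le2(\sqrt\tau+\xi)|A|D$. Step 4 decreases $I$ by at most $L_t$. □

### 5.2 Sizes of the Parts

For one round, define a refinement $Q'$ of $Q$ as follows. Separate the crowded units, and cut every part along every region $Y_w$. If $w$ is in the marking mode, also split $Y_w\setminus Q(w)$ into singletons.

**Lemma 8.** *Let $\mu'$ be the state after the round. Conditionally on the old state, every statistic $H$ satisfies*

$$\mathbb E\big|H(\mu')-\mathbb EH(Q')\big|=O_{b,\nu}\big(\xi^{1/\nu}|A|+\sqrt{D|A|}\big),$$

*where $\mathbb EH(Q')$ averages over both $Q$ and the choices of the round.*

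*Proof.* Each statistic is a linear combination of indicators $[X]$. Fix the pivots, modes and sets $J_w$, and let $X$ consist of at least two live units. If $X$ lies in one new part, then either it avoids all regions and crowded units, or it lies in a single region $Y_w$.

In the first case the event is the same for the new partition and for $Q'$. In the second case, interchanging $P_w$ and $Q$ leaves $Y_w$ unchanged and turns the event for the new partition into the event for $Q'$. The two probabilities therefore differ by at most twice the total variation error of $P_w$ on $X\cup\{w\}$.

Put $h=|\mathcal N(w)\cap A|$. For a moment, these errors total $O(\xi h)$. The term of a core $K$ in (8) is a polynomial in $z_K/a_K$ with coefficients $O_\nu(a_K)$. If $h'\ge1$ active units lie in $\mathcal N(K)\cap\mathcal N(w)$, its part of degree $j\ge1$ has error

$$O_\nu\big(h'\min\{1,\xi(h/h')^j\}\big)=O_\nu(\xi^{1/\nu}h).$$

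Averaging over the pivots bounds the bias by $O_{b,\nu}(\xi^{1/\nu}|A|)$.

The random choices belonging to different units are independent. Changing those of $w$ affects $[X]$ only if $X$ meets $\mathcal N(w)$. A set with $[X]\ne0$ that contains $v$ lies in $\mathcal N(v)$ or in the frozen part of $v$. Hence $H(\mu')$ changes by at most

$$B_w=O_{b,\nu}\Big(|\mathcal N(w)\cap A|+\sum_{K\in\mathcal N(w)}a_K\Big)=O_{b,\nu}(D).$$

It does not change unless $w$ is a pivot in one of the two versions. The Efron–Stein inequality bounds the variance by $\sum_w(\tau n_w/D)B_w^2=O_{b,\nu}(D|A|)$. □

Refinement does not increase (8), term by term. We need a similar property for the moments.

Let $\mathcal F$ be the family of superadditive functions $F$ on $[0,\infty)$ with $0\le F(s)\le s$ and $F=0$ on $[0,\zeta)$. Let $\tilde F(s)$ be the average of $F(us)$ over $u\in[1,1+\zeta]$. Then $\tilde F$ is superadditive, and

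$$F(s)\le\tilde F(s)\le F((1+\zeta)s).\tag{9}$$

The function $\tilde F(s)/s$ is at most 2, vanishes below $\zeta/2$, and has Lipschitz constant $O_\zeta(1)$. For large $\nu$, its Bernstein polynomial $\varphi_F$ of degree $\nu$ approximates it within $\eta$ on $[0,1]$, uniformly in $F$.

Put $H_F=\sum_{v\in A}\varphi_F(s_v)$. This is a combination of the moments with coefficients $O_\nu(1)$. For an actual partition, it is within $\eta|A|$ of $D\sum_S\tilde F(|S\cap A|/D)$.

**Lemma 9.** *For every $F\in\mathcal F$, we have $\mathbb EH_F(Q')\le\mathbb EH_F(Q)+6\eta|A|$. The same holds for the refinement in Step 4.*

*Proof.* Let $s_v$ and $s_v'$ refer to $Q$ and $Q'$. Put $h_v=\varphi_F(s_v')-\varphi_F(s_v)$ and $\psi(s)=\sum_{i<\nu}(1-s)^i$, so that $s\psi(s)=1-(1-s)^\nu$. Frozen vertices have $h_v=0$.

With brackets referring to $Q$, the identity $[u,v]\psi(s_v)=[u,v]\psi(s_u)$ holds term by term. Therefore

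$$\sum_vh_v=\sum_u\Big(h_u(1-s_u)^\nu+\frac{\psi(s_u)}{D}\sum_v[u,v]h_v\Big).$$

Consider the summand of $u$ for actual partitions. Its first term is at most $3\eta$: if $s_u<\zeta/2$, then $|h_u|\le2\eta$, and otherwise $(1-s_u)^\nu$ is small. Its second term is at most $2\eta s_u\psi(s_u)\le2\eta$, by superadditivity of $\tilde F$.

For live $u$, this summand involves only $\mathcal N(u)\cap A$. Pad that set to size $D$ with dummy elements that never share the part of $u$. The sampling principle transfers the bound $5\eta$ to the local distribution, with an additional error below $\eta$. □

Sum Lemmas 8 and 9 over the rounds. Their number is fixed before $\eta$, and $\sqrt{D|A|}\le\gamma|A|+D/\gamma$ for every $\gamma>0$. The error in Lemma 8 concerns only finitely many statistics, so the resulting bound is uniform in $F$. By (9), the quantity

$$\mathcal E=\sup_{F\in\mathcal F}\Big(\sum_{S\in\mathcal P}F\Big(\frac{|S\cap A|}{D}\Big)-\sum_{S\in\mathcal P^*}F\Big(\frac{(1+\zeta)|S\cap A|}{D}\Big)\Big)$$

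satisfies $D\,\mathbb E\mathcal E\le\zeta|A|+O(D)$. The same summation bounds the expected positive part of the increase in (8).

**Lemma 10.** *Regard each number $|S\cap A|/D\ge\zeta$, $S\in\mathcal P$, as an item. After discarding items of total size $O(\mathcal E)+O_\zeta(1)$, the rest fit into bins of capacities $(1+\zeta)^3|S\cap A|/D$, $S\in\mathcal P^*$.*

*Proof.* Use the grid $\zeta(1+\zeta)^i$, $i\ge0$. Round the items down to it. Round the capacities $(1+\zeta)|S\cap A|/D$ up to it, omitting those below $\zeta$. There are now $O_\zeta(1)$ item types, bin types and configurations.

Consider the configuration LP that minimizes the total size of uncovered items. Its dual gives each item type a price between zero and its size. The dual objective is the total price of the items minus $\sum_{\text{bins}}F(\text{capacity})$, where $F(t)$ is the largest price of a multiset of items of total size at most $t$.

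This $F$ belongs to $\mathcal F$, and the price of an item is at most $F$ of its size. So the LP value is at most $\mathcal E$. Rounding its variables down loses $O_\zeta(1)$ bins. Undoing the two size roundings costs a factor $(1+\zeta)^2$ in capacity. □

After rescaling $\zeta$, Lemmas 7–10 yield Theorem 2.

**Theorem 2.** *There is an absolute constant $\theta>0$ with the following property. For fixed $b$ and $\zeta>0$, Algorithm 3 runs in polynomial time on $(D,b)$-bounded systems. For every partition $\mathcal P^*$ into pairwise admissible units, one of its guesses gives a random partition $\mathcal P$ such that:*

**(a)** $2(I(\mathcal P^*)-\mathbb EI(\mathcal P))\le\operatorname{cost}(\mathcal P^*)/(1+\theta)+\zeta|A|D$.

**(b)** *For each of the three given families,*
$$\mathbb E\Big(\sum_Kf_K(z_K(\mathcal P))-\sum_Kf_K(z_K(\mathcal P^*))\Big)_+\le\zeta|A|+O_{b,\zeta}(D).$$

**(c)** *The sets $S\cap A$, $S\in\mathcal P$, of size at least $\zeta D$ can be packed into bins of capacities $(1+\zeta)|S^*\cap A|$, $S^*\in\mathcal P^*$, except for sets of expected total size at most $\zeta|A|+O_{b,\zeta}(D)$.*

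## 6 An Algorithm for General Complete Graphs

We first replace the lower bound by a penalty. Define

$$\pi(s)=L\min\{s,\tfrac32(L-s)_+\},\qquad R(\mathcal C)=\operatorname{cost}(\mathcal C)+\sum_{C\in\mathcal C}\pi(|C|).$$

The function $\pi$ is $\frac32L$-Lipschitz. It increases up to $0.6L$ and is nonincreasing afterwards.

**Lemma 11.** *Every partition $\mathcal C$ of $V$ can be turned in polynomial time into a feasible partition of cost at most $R(\mathcal C)+5LD_0$.*

*Proof.* Set aside $L$ vertices with $d(v)\le D_0$ as a reserve cluster. This increases $R$ by at most $LD_0+2L^2$.

Dissolve all clusters of size at most $0.6L$ into a pool, and use the pool to fill the other undersized clusters. Whenever the pool is empty and at least two undersized clusters remain, dissolve one of them. Finally, divide the remaining pool into groups of size $L$, with possibly one smaller group.

A vertex of the initial pool pays at most $0.3L$ for dissolution and $L/2$ for the final grouping, which its penalty covers. Filling one place costs at most $L$, plus $L/2$ if the vertex came from a later dissolution. The penalty of $\frac32L$ per missing place covers this. Unused vertices of the last dissolved cluster cost at most $L^2$ in total.

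At most one undersized cluster remains. Merging it with the reserve cluster costs at most $L^2$. □

### 6.1 Graphs with Degrees $O(L)$

In this subsection, assume $d(v)\le\beta L$ for all $v$, where $\beta\ge1$ is constant. Let $\mathcal O$ minimize $R$, with value $R^*$. Its clusters have size at most $4\beta L$, since removing a vertex from a larger cluster would decrease $R$.

Theorem 2 has an error proportional to $|A|$. We therefore first find an active set whose size can be charged to $R^*$.

**Lemma 12.** *For every sufficiently small constant $\xi>0$, one can guess disjoint cores, with remaining vertex set $A$, such that $|A|=O_{\beta,\xi}(R^*/L)$ and each core $K$ satisfies*

$$(1-\xi^2)L\le|K|\le2\beta L,\qquad\sum_{v\in K}|N_v\triangle K|\le\xi^2L^2.\tag{10}$$

*Moreover, there is a partition $\mathcal O'$ with $R(\mathcal O')\le(1+O(\beta\xi))R^*$ and clusters of size at most $5\beta L$, in which the cluster of each core $K$ consists of $K$ and $z_K\le2\xi L$ vertices of $A$. These numbers satisfy $\sum_Kz_K=O(R^*/L)$ with an absolute constant.*

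*Proof.* Let $\mathcal B$ be an unconstrained 4-approximation, and put $h=c_{\mathcal B}$. Then $\sum_vh(v)\le8R^*$. Call $v$ *typical* if $h(v)\le L/200$. There are $O(R^*/L)$ atypical vertices.

For each $B\in\mathcal B$ with $|B|\ge(1-\xi^3)L$ and $\sum_{v\in B}h(v)\le\xi^3L^2$, call the set of its typical vertices an *atom*. At most $200\xi^3L$ vertices of $B$ are omitted. For small $\xi$, every atom $K$ thus satisfies (10), and $|N_v\triangle K|\le L/100$ for all $v\in K$.

*Vertices outside atoms.* A cluster of $\mathcal B$ containing a typical vertex has size at most $2\beta L$. So clusters with $\sum h>\xi^3L^2$ contain $O_{\beta,\xi}(R^*/L)$ typical vertices. If $|\mathcal B(v)|<(1-\xi^3)L$, then either $h(v)+c_{\mathcal O}(v)\ge\xi^3L/2$, or $|\mathcal O(v)|<(1-\xi^3/2)L$. In the latter case $\pi(|\mathcal O(v)|)/|\mathcal O(v)|\ge\xi^3L/2$. Hence $O_{\beta,\xi}(R^*/L)$ vertices lie outside atoms.

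*Intact atoms.* Call $K$ *intact* if $|S\triangle K|\le\xi L$ for some $S\in\mathcal O$, and *broken* otherwise. An intact atom is contained in $S$. Indeed, moving a vertex of $K$ from another cluster $S'$ into $S$ would lower the cost by at least

$$|K|+|S'|-3\xi L-L/50\ge|S'|+0.95L.$$

The penalty would not increase if $|S'|\le0.6L$, and would increase by at most $1.5L$ otherwise. Either case contradicts optimality.

*Broken atoms.* A broken atom has $\sum_{v\in K}c_{\mathcal O}(v)\ge|K|\xi L-\xi^2L^2\ge\xi L^2/2$. So at most $4R^*/(\xi L^2)$ atoms are broken.

Group the atoms by $\lfloor|K|/(\xi^2L)\rfloor$. There are constantly many groups, so we can guess how many atoms of each are broken. Put that many arbitrary atoms of the group into $A$, and let the others be cores. This gives the bound on $|A|$.

Pair each broken core $K$ with an intact active atom $K'$ of the same group. Exchange the positions of $\min\{|K|,|K'|\}$ vertices of $K$ with as many vertices of $K'$. Then move the at most $\xi^2L$ remaining vertices of $K$ to join the others.

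By (10), both atoms are within $\xi^2L^2$ edges of being isolated cliques. Each exchange therefore increases $R$ by $O(\beta\xi^2L^2)$, for a total of $O(\beta\xi)R^*$. The resulting partition $\mathcal O'$ has $z_K\le2\xi L$.

Finally, let $v\notin K$ lie in the cluster of a core $K$. If $v$ were typical and $c_{\mathcal O'}(v)\le L/10$, then $|\mathcal B(v)\triangle K|<|K|$. So $\mathcal B(v)$ would meet $K$, forcing $v\in K$. Thus $v$ is atypical or has cost above $L/10$, and there are $O(R^*/L)$ such vertices. □

In particular,

$$\sum_Kz_K^2=O(\xi)R^*.\tag{11}$$

Choose a constant $\zeta$ much smaller than $\xi$. Call the clusters of $\mathcal O'$ without a core *ordinary*. Split those smaller than $\zeta L$ into singletons. From each of the others, remove at most $\zeta^2L$ vertices, as singletons, to make its size a multiple of $\lceil\zeta^2L\rceil$.

The resulting partition $\mathcal O''$ has $R(\mathcal O'')\le R(\mathcal O')+O(\beta\zeta)|A|L$. Its ordinary clusters have constantly many possible sizes, so we can guess their list of sizes $(t_i)$. Put $Z=\sum_Kz_K=|A|-\sum_it_i$.

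**Lemma 13.** *One can compute a $(D,b)$-bounded system on $A$ and the cores, with $L\le D=O_{\beta,\zeta}(L)$ and $b=O(\beta/\zeta)$, in which some refinement $\mathcal P^*$ of $\mathcal O''$ has pairwise admissible parts and satisfies*

$$I(\mathcal O'')-I(\mathcal P^*)=O(\beta\zeta)|A|L+O(\xi)R^*.$$

*Proof.* Detach from each core, as singletons, the active vertices with fewer than $\zeta L$ positive neighbours in it. In ordinary clusters, repeatedly split along cuts of positive density below $\zeta$. Then split parts smaller than $\zeta L$ into singletons. By (11), the resulting partition $\mathcal P^*$ satisfies the stated bound.

For an active vertex $u$, define

$$X_0(u)=N_u,\qquad X_{i+1}(u)=X_i(u)\cup\{v:|N_v\cap X_i(u)|\ge\zeta^3L/2\}.$$

Each step increases the size by a factor of at most $1+2\beta/\zeta^3$.

Let $S\ni u$ be a part with no core and more than one vertex. Every $v\in S$ has $|N_v\cap S|\ge\zeta^2L$. Since every cut of $S$ has density at least $\zeta$, each step absorbs at least a $\zeta/2$ fraction of $S\setminus X_i(u)$. Once at most $\zeta^2L/2$ vertices remain, the next step absorbs them all. Hence $S\subseteq X_r(u)$ for some $r=O_{\beta,\zeta}(1)$.

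Declare an active vertex admissible with a core if it has at least $\zeta L$ positive neighbours there. Declare two active vertices admissible if each lies in the other's set $X_r$, or if both are admissible with one core.

A vertex is admissible with at most $\beta/\zeta$ cores. By (10), a core is admissible with at most $L/\zeta$ vertices. The bounds on $D$ and $b$ follow. □

Write $\delta_K=(L-|K|)_+$, and choose a constant $\zeta'$ with $\zeta'D\le\zeta L$.

**Algorithm 4**

*Input:* A graph with $d(v)\le\beta L$ for all $v$. *Output:* A partition.

1. Guess the cores and the sizes $t_i$. Build the system of Lemma 13.
2. Run Algorithm 3 with accuracy $\zeta'$ and the three families
$$z,\qquad(z-\delta_K)_+,\qquad\frac{(|K|-L)_+z+z^2}{3D}.$$
3. If more than $Z$ active vertices share parts with cores, detach the surplus.
4. Pack the parts without cores into bins of capacities $(1+\zeta')t_i$. Use a $(1-\zeta')$-approximation for multiple knapsack, with the number of internal positive edges as profit. Remove vertices until bin $i$ holds at most $t_i$.
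5. Use the unplaced active vertices first to fill every bin to size $t_i$, and then to fill undersized clusters of cores. Leave the rest as singletons.
6. Return the result with the smallest $R$ over all guesses.

**Lemma 14.** *Algorithm 4 returns a partition $\mathcal C$ with $\mathbb ER(\mathcal C)\le(2-\theta/2)R^*+O_\beta(L^2)$.*

*Proof.* Consider the correct guesses. Call a quantity *negligible* if its expectation is at most

$$O(\beta\xi)R^*+O(\beta\zeta)|A|L+O_{\beta,\xi,\zeta}(L^2).$$

*Positive edges.* Group the bins of Theorem 2(c) by the clusters of $\mathcal O''$. This gives bins of capacities $(1+\zeta')t_i$ and $(1+\zeta')z_K$.

Among the parts without cores, those packed in bins of the second kind contain at most $\sum_K(2z_K)^2$ edges, which is negligible by (11). Those smaller than $\zeta'D$ contain at most $\zeta'D|A|$ edges. The discarded ones lose at most $\beta L$ edges per vertex. So the knapsack instance has a solution retaining all but negligible profit.

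Its approximation and the removal of at most $\zeta'|A|$ vertices have negligible effect. By the first family in Theorem 2(b), so does Step 3. Hence $I(\mathcal P)-I(\mathcal C)$ is negligible.

*Sizes and penalties.* By (1), it remains to compare $\sum_C\big(\binom{|C|}2+\pi(|C|)\big)$ for $\mathcal C$ and $\mathcal O''$. Step 3 ensures that all bins can be filled, so they contribute the same as the ordinary clusters. Omit these terms and the common terms $\binom{|K|}2$.

Put $X=\sum_K(z_K-\delta_K)_+$. The clusters of cores in $\mathcal O''$ have $U=\sum_K\delta_K-Z+X$ missing places. By (10), their contribution is at least

$$(1-\xi^2)LZ+\sum_K(|K|-L)_+z_K+\tfrac32LU.$$

Let $z_K'$ and $X'$ be the corresponding values after Step 3. After Step 5, the number of missing places is $(U+X'-X)_+$. A vertex used to fill such a place, or left as a singleton, contributes at most $L$. So the contribution for $\mathcal C$ is at most

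$$LZ+\sum_K\big((|K|-L)_+z_K'+z_K'^2\big)+\tfrac32L\big(U+(X'-X)_+\big).$$

The difference is negligible, by (11), the bound $Z=O(R^*/L)$, and the other two families in Theorem 2(b).

Lemma 13 and Theorem 2(a) now give

$$\mathbb ER(\mathcal C)\le\Big(1+\frac1{1+\theta}+O(\beta\xi)\Big)R^*+O(\beta\zeta)|A|L+O_{\beta,\xi,\zeta}(L^2).$$

Since $|A|L=O_{\beta,\xi}(R^*)$, it suffices to choose first $\xi$ and then $\zeta$ small enough. □

### 6.2 Vertices of Large Degree

Fix a small constant $\varepsilon>0$ and put $\beta=e^{1/\varepsilon}/\varepsilon$. For $t\in[L/\varepsilon,\beta L]$, let $V_1=\{v:d(v)\le t\}$ and $V_2=V\setminus V_1$. There are at most $|V|+1$ distinct such splits.

**Algorithm 5**

*Input:* A labelled complete graph $G$ and an integer $L$. *Output:* A feasible partition.

1. For each split, run Algorithm 4 on $G[V_1]$ and the unconstrained $7/4$-approximation on $G[V_2]$. Apply Lemma 11 to the union of the two partitions.
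2. Run Algorithm 1 with ratio $3/2$ and a sufficiently large constant $\Lambda$.
3. Return the cheapest partition found.

**Lemma 15.** *For some split, Step 1 gives expected cost at most $(2-\theta/3)\mathrm{OPT}+O(LD_0)$.*

*Proof.* Let $\mathcal O$ be an optimal feasible partition. Choose $\ln t$ uniformly from its interval, which has length $1/\varepsilon$.

For a vertex $v$, let $a\le a'$ be the numbers $\ell(v)$ and $|\mathcal O(v)|$ in increasing order. Then $a\ge L$ and $a'-a\le c_{\mathcal O}(v)$. The threshold separates them with probability at most

$$\varepsilon\ln(a'/a)\le\varepsilon c_{\mathcal O}(v)/a.$$

In that event make $v$ a singleton, which increases $R$ by at most $a+\frac52L\le4a$. The expected total increase is at most $8\varepsilon\,\mathrm{OPT}$, and every resulting cluster lies within $V_1$ or within $V_2$.

Hence, for some split, the following three quantities sum to at most $(1+8\varepsilon)\mathrm{OPT}$: the number of positive edges between the sides, the minimum of $R$ on $G[V_1]$, and the unconstrained optimum on $G[V_2]$.

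Let $\mathcal C$ be the union computed for this split. A vertex of $V_2$ in an undersized cluster has $c_{\mathcal C}(v)\ge t-L\ge L/(2\varepsilon)$. So the penalties within $V_2$ total at most $4\varepsilon\operatorname{cost}(\mathcal C)$. By Lemma 14,

$$\mathbb ER(\mathcal C)\le(1+4\varepsilon)(2-\theta/2)(1+8\varepsilon)\mathrm{OPT}+O_\varepsilon(L^2).$$

Choose $\varepsilon$ small in terms of $\theta$, and apply Lemma 11. □

Choose $\Lambda$ so that the additive term in Lemma 15 is at most $\theta\Lambda LD_0/12$. If $\mathrm{OPT}>\Lambda LD_0$, Step 1 achieves expected ratio $2-\theta/4$. Otherwise Step 2 achieves ratio $3/2$, by Theorem 1. All parameters are absolute constants, so the running time is polynomial in $|V|$, independently of $L$. Taking $\delta=\theta/4$ proves the main result.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that, for every labelled complete graph and every $1\le L\le|V|$, Algorithm 5 runs in randomized polynomial time, always returns clusters of size at least $L$, and has expected cost at most $(2-\delta)\mathrm{OPT}$.*

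## 7 Discussions

We have answered the question of Ji et al. [17] on general complete graphs, with an expected ratio below 2 and no violation of the lower bound. Three questions remain.

- Our saving $\delta$ comes from a small perturbation of the exchange step. Can the ratio be reduced substantially, or even to that of the unconstrained problem?
- The rounding uses a relaxation of very high constant level. Is there a practical or deterministic algorithm with ratio at most 2?
- Theorem 2 does not refer to a lower bound. Can the reductions of Sects. 3 and 6 be extended to simultaneous lower and upper bounds, or to prescribed cluster sizes?
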